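# Stationary Kernels on Compact Lie Groups and their Homogeneous Spaces: a proof by repeated squaring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process models on compact spaces with symmetries rest on one structural theorem: every stationary covariance kernel is a series of characters, or of zonal spherical functions, with positive coefficients. Azangulov, Smolensky, Terenin and Borovitskiy (2024) derive it from results of Yaglom. In this work, we give a short proof from first principles. The key observation is that a decreasing sequence of stationary kernels converges uniformly, simply because its variances converge. Used once, this shows that repeatedly squaring a normalized kernel produces a finite-dimensional representation. Used again, it shows that such representations exhaust the kernel. The proof needs no Peter–Weyl theorem, orthogonality relations, Mercer's theorem, compact operators, or infinite-dimensional spectral theorem. We also show that, for the coefficient matrices on a homogeneous space to be real, the bases defining the zonal spherical functions must in general depend on the kernel.

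**Keywords:** Gaussian processes, kernels, stationarity, compact groups, homogeneous spaces, Bochner's theorem.

## 1 Introduction

When an unknown function lives on a sphere, a rotation group, or a space of frames, it is natural to model it by a Gaussian process whose law respects the symmetries of that space. To use such priors, one must know what their kernels look like. Azangulov et al. (2024) give the answer in their Theorems 1 and 2, for compact Lie groups and their homogeneous spaces respectively, and build their algorithms for kernel evaluation and sampling on these results.

In this work, we prove both theorems using only the Haar measure, elementary Hilbert space inequalities, and finite-dimensional linear algebra. We begin with the setting.

**Notation.** Inner products are linear in the first argument. Bold letters denote coordinate vectors and matrices, and $*$ is the conjugate transpose. Throughout, $G$ is a compact Lie group with identity $e$, and $H$ is a closed subgroup. We write $X=G/H$ and $o=eH$. The Haar probability measure $\mu_G$ induces an invariant probability measure $\mu$ on $X$, which is positive on nonempty open sets. The smooth structure plays no role, so the proofs apply to all compact Hausdorff groups.

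### 1.1 Kernels and Stationarity

A function $k:X\times X\to\mathbb C$ is *positive semi-definite* if it is Hermitian, meaning $k(y,x)=\overline{k(x,y)}$, and
$$\sum_{i,j}c_i\overline{c_j}\,k(x_i,x_j)\ge0$$
for all finite collections of points $x_i$ and scalars $c_i$. It is *stationary* if $k(gx,gy)=k(x,y)$ for all $g\in G$. Let $\mathcal P$ be the cone of continuous, stationary, positive semi-definite kernels. It is closed under uniform limits and under taking real parts.

As in Azangulov et al. (2024), Gaussian processes are real-valued and centered, with continuous covariance. The covariance determines the law, so $f\sim\mathrm{GP}(0,k)$ is stationary exactly when $k\in\mathcal P$. Our task is therefore to describe $\mathcal P$.

### 1.2 Repeated Squaring on the Circle

To see the idea, take a kernel $k(x,y)=\sum_n a_ne^{2\pi in(x-y)}$ on $\mathbb R/\mathbb Z$ with summable coefficients $a_n\ge0$. Convolving it with itself squares each coefficient. If we divide by $m=\max_n a_n$ and square repeatedly, the largest coefficients stay equal to one and the others decrease to zero. The limit $p$ is a trigonometric polynomial. The remainder $k-mp$ is again positive semi-definite, and the procedure can be repeated on it.

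Since $m$ is the norm of the integral operator of $k$, every step can be stated without Fourier series. We will show that every step can also be justified without them, on any $X$.

### 1.3 Earlier Proofs and Contributions

The description of $\mathcal P$ goes back to Bochner (1941) and, for random fields, Yaglom (1961). For modern formulations, see Bachoc (2009, Theorem 4.11) and Said et al. (2026, Section 3). We know of three standard ways to prove it.

1. One expands the kernel in matrix coefficients. This takes the Peter–Weyl theorem, the Schur orthogonality relations, and a further argument to pass from $L^2$ convergence to uniform convergence.
2. One builds a unitary representation from the kernel by the Gelfand–Naimark–Segal construction, and decomposes it (Folland, 1995, Chapters 3 and 5). The decomposition takes an averaged operator, a proof of its compactness, the spectral theorem, and a maximality argument.
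3. One applies Mercer's theorem and observes that the eigenspaces are invariant. Mercer's theorem in turn takes compactness of the integral operator, the spectral theorem, a proof of pointwise convergence, and Dini's theorem. See Gheondea (2025).

Each route has to produce finite-dimensional invariant subspaces, and has to show that they account for the whole kernel. Here, both tasks are carried out by Lemma 4, whose proof is that a decreasing sequence of nonnegative numbers converges. No compactness argument in a function space appears, either explicitly or inside a cited result.

The devices we use have classical sources. Iterating a kernel and subtracting its leading part is the method of Schmidt (1907), which Peter and Weyl (1927) applied to groups. Closest to our Lemma 5 is Ambrose (1945), who obtains idempotents in an $H^*$-algebra as Hilbert-norm limits of even powers of a normalized self-adjoint element; see also Loomis (1953, Section 27). Lemma 4 is a kernel analog of monotone convergence for self-adjoint operators. That principle and the operator identity in Lemma 5 can be found in Riesz and Sz.-Nagy (1955).

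Our contribution is to run this iteration inside $\mathcal P$, where the uniform norm is additive. Convergence of the iterates, continuity of their limit, and uniform convergence of the final series then need no separate estimates.

## 2 Stationary Gaussian Processes on Compact Spaces

Let $\Lambda$ index the continuous finite-dimensional irreducible unitary representations of $G$, up to unitary equivalence. For $\lambda\in\Lambda$, let $\pi^{(\lambda)}$ be a representative, acting on a space $V_\lambda$ of dimension $d_\lambda$. We now state the two results.

### 2.1 Kernels on Lie Groups

Write $\chi^{(\lambda)}=\operatorname{tr}\pi^{(\lambda)}$ for the characters.

**Theorem 1.** *A process $f\sim\mathrm{GP}(0,k)$ on $G$ is stationary under both left and right translations if and only if*
$$k(g_1,g_2)=\sum_{\lambda\in\Lambda}a^{(\lambda)}\operatorname{Re}\chi^{(\lambda)}(g_2^{-1}g_1)\tag{1}$$
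*with $a^{(\lambda)}\ge0$ and $\sum_\lambda d_\lambda a^{(\lambda)}<\infty$. Each kernel $\operatorname{Re}\chi^{(\lambda)}(g_2^{-1}g_1)$ is positive semi-definite, and the series converges absolutely and uniformly.*

*Proof.* This follows from Proposition 7 by averaging over conjugations. See Appendix B. ∎

### 2.2 Kernels on Homogeneous Spaces

Let $V_\lambda^H\subseteq V_\lambda$ be the subspace of vectors fixed by $H$, and let $r_\lambda$ be its dimension. An orthonormal basis $e_1,\dots,e_{r_\lambda}$ of $V_\lambda^H$ defines the *zonal spherical functions*
$$\pi^{(\lambda)}_{jl}(g)=\langle\pi^{(\lambda)}(g)e_j,e_l\rangle,\qquad 1\le j,l\le r_\lambda .$$

**Theorem 2.**

*(a) For any choice of bases, $k\in\mathcal P$ if and only if*
$$k(g_1H,g_2H)=\sum_{\lambda\in\Lambda}\sum_{j,l=1}^{r_\lambda}a^{(\lambda)}_{jl}\,\pi^{(\lambda)}_{jl}(g_2^{-1}g_1),\tag{2}$$
*where the matrices $\mathbf A^{(\lambda)}=(a^{(\lambda)}_{jl})$ are Hermitian positive semi-definite and $\sum_\lambda\operatorname{tr}\mathbf A^{(\lambda)}<\infty$.*

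*(b) A process $f\sim\mathrm{GP}(0,k)$ on $G/H$ is stationary if and only if, for some choice of bases,*
$$k(g_1H,g_2H)=\sum_{\lambda\in\Lambda}\sum_{j,l=1}^{r_\lambda}a^{(\lambda)}_{jl}\operatorname{Re}\pi^{(\lambda)}_{jl}(g_2^{-1}g_1),\tag{3}$$
*where the matrices $\mathbf A^{(\lambda)}$ are real symmetric positive semi-definite and $\sum_\lambda\operatorname{tr}\mathbf A^{(\lambda)}<\infty$. They can even be taken diagonal.*

*In both series, the term belonging to each $\lambda$ is positive semi-definite, and the sum over $\lambda$ converges absolutely and uniformly.*

*Proof.* This follows from Proposition 7 by collecting terms. See Appendix B. ∎

Part (a) is the Bochner–Yaglom theorem that Azangulov et al. (2024) cite. Part (b) is their Theorem 2, with the choice of bases made explicit. Appendix A shows that the words "for some choice of bases" are necessary, and gives common cases where the bases can be fixed in advance. Taking $H=\{e\}$ describes all left-invariant kernels on $G$.

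## 3 Decomposing a Kernel by Repeated Squaring

For $\lambda\in\Lambda$ and $w\in V_\lambda^H$, define the *elementary kernel*
$$k_{\lambda,w}(g_1H,g_2H)=\langle\pi^{(\lambda)}(g_1)w,\pi^{(\lambda)}(g_2)w\rangle=\langle\pi^{(\lambda)}(g_2^{-1}g_1)w,w\rangle .$$
It is a continuous stationary Gram kernel, so it lies in $\mathcal P$. We will show that every member of $\mathcal P$ is a sum of such kernels.

### 3.1 Decreasing Sequences of Kernels

To a continuous Hermitian kernel $k$, associate the self-adjoint operator
$$(K\phi)(y)=\int_X\phi(x)\,k(x,y)\,\mathrm d\mu(x)$$
on $L^2(X,\mu)$. We always denote it by the corresponding capital letter. Since $\mu$ is a probability measure, $\|K\|\le\sup|k|$. Hence uniform convergence of kernels implies norm convergence of their operators. We need one routine fact.

**Lemma 3.** *A continuous Hermitian kernel $k$ is positive semi-definite if and only if $K\ge0$, that is, $\langle K\phi,\phi\rangle\ge0$ for all $\phi$. Moreover, $K=0$ implies $k=0$.*

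*Proof.* Approximate integrals by sums and sums by integrals. See Appendix B. ∎

For $k\in\mathcal P$, call $v(k)=k(o,o)$ the *variance*. By stationarity, $k(x,x)=v(k)$ for all $x$. Since $|k(x,y)|^2\le k(x,x)k(y,y)$, we get
$$\|K\|\le\sup|k|=v(k).\tag{4}$$
Write $k\succeq k'$ if $k-k'\in\mathcal P$.

**Lemma 4.** *Every sequence $k_0\succeq k_1\succeq\cdots$ in $\mathcal P$ converges uniformly to some $k_\infty\in\mathcal P$, and $k_0\succeq k_\infty$.*

*Proof.* For $n\le n'$, applying (4) to $k_n-k_{n'}$ gives
$$\sup|k_n-k_{n'}|=v(k_n)-v(k_{n'}).$$
The numbers $v(k_n)$ are nonnegative and decreasing, so the kernels are uniformly Cauchy. Both $k_\infty$ and $k_0-k_\infty$ are uniform limits of members of $\mathcal P$. ∎

### 3.2 Extracting an Idempotent Kernel

Define the *square* of $q\in\mathcal P$ by
$$(q\circ q)(x,y)=\int_Xq(x,u)\,q(u,y)\,\mathrm d\mu(u).$$
It is continuous, Hermitian and stationary, and its operator is $Q^2\ge0$. So it lies in $\mathcal P$. Call $p\in\mathcal P$ *idempotent* if $p\circ p=p$.

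**Lemma 5.** *For every nonzero $k\in\mathcal P$ there is an idempotent $p\in\mathcal P$ with $v(p)\ge1$ and $k\succeq\|K\|\,p$.*

*Proof.* Let $q_0=k/\|K\|$ and $q_{n+1}=q_n\circ q_n$. Self-adjoint operators satisfy $\|Q^2\|=\|Q\|^2$, so $\|Q_n\|=1$ and $0\le Q_n\le I$ for all $n$. Therefore
$$Q_n-Q_n^2=Q_n(I-Q_n)Q_n+(I-Q_n)Q_n(I-Q_n)\ge0,$$
which means $q_n\succeq q_{n+1}$. By Lemma 4, the $q_n$ converge uniformly to some $p\in\mathcal P$ with $q_0\succeq p$. Passing to the limit in the recursion gives $p\circ p=p$. Finally, (4) gives $v(q_n)\ge\|Q_n\|=1$, so $v(p)\ge1$. ∎

An idempotent kernel comes with a finite-dimensional representation.

**Lemma 6.** *Every idempotent $p\in\mathcal P$ is a finite sum of elementary kernels.*

*Proof.* Let $E\subseteq L^2(X,\mu)$ be the complex linear span of the continuous functions $p_x=p(x,\cdot)$. Idempotence says that
$$\langle p_x,p_y\rangle=p(x,y),$$
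so $\langle\phi,p_y\rangle=\phi(y)$ for all $\phi\in E$. If $\phi_1,\dots,\phi_N\in E$ are orthonormal, Bessel's inequality gives
$$\sum_{i=1}^N|\phi_i(y)|^2\le\|p_y\|^2=v(p).$$
Integrating over $y$ yields $N\le v(p)$. Thus $E$ is finite-dimensional.

The unitary translations $(L_g\phi)(x)=\phi(g^{-1}x)$ satisfy $L_gp_x=p_{gx}$. They therefore define a representation on $E$, which is continuous because $\langle L_gp_x,p_y\rangle=p(gx,y)$. Orthogonal complements of invariant subspaces are invariant, so $E$ is an orthogonal sum of irreducible subspaces $E_i$. Write $p_o=\sum_iw_i$ with $w_i\in E_i$. Since $H$ fixes $p_o$ and preserves each $E_i$, it fixes each $w_i$. Then
$$p(g_1H,g_2H)=\langle L_{g_1}p_o,L_{g_2}p_o\rangle=\sum_i\langle L_{g_1}w_i,L_{g_2}w_i\rangle,$$
and every term is elementary. ∎

### 3.3 Exhausting the Kernel

We now apply Lemma 4 a second time.

**Proposition 7.** *Every $k\in\mathcal P$ is a finite or countable sum*
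$$k=\sum_ik_{\lambda_i,w_i},\qquad\sum_i\|w_i\|^2=v(k),\tag{5}$$
*which converges absolutely and uniformly.*

*Proof.* Let $k_0=k$. As long as $k_n\ne0$, let $p_n$ be the idempotent that Lemma 5 provides for $k_n$, and set
$$m_n=\|K_n\|,\qquad k_{n+1}=k_n-m_np_n\in\mathcal P.$$
If this never stops, the $k_n$ converge uniformly to some $k_\infty$ by Lemma 4. Since
$$\sum_nm_n\le\sum_nm_nv(p_n)\le v(k),$$
we have $\|K_\infty\|=\lim_n m_n=0$, so $k_\infty=0$. Whether or not the procedure stops, we obtain $k=\sum_nm_np_n$.

Split each $p_n$ by Lemma 6, and absorb $\sqrt{m_n}$ into the resulting vectors. Evaluating at $(o,o)$ gives $\sum_i\|w_i\|^2=v(k)$. As $|k_{\lambda_i,w_i}|\le\|w_i\|^2$, convergence is absolute and uniform. ∎

## 4 Conclusion

We obtained the description of stationary kernels on compact groups and their homogeneous spaces from two operations: squaring a kernel, and subtracting an idempotent from it. Both produce decreasing sequences, and stationarity reduces the convergence of these sequences to that of their variances. Representation theory enters only in finite dimensions. We hope this makes the foundations of these models easier to learn and to teach.

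## Appendix A. Choosing Bases for Real-valued Kernels

Nothing in this appendix is needed to prove Theorems 1 and 2. We first give cases where (3) holds in bases that do not depend on the kernel. They include spheres, projective spaces and Grassmannians, for which $r_\lambda\le1$.

**Proposition 8.** *Fix bases such that, for each $\lambda$, either $r_\lambda\le1$ or all the zonal spherical functions $\pi^{(\lambda)}_{jl}$ are real-valued. Then every real-valued $k\in\mathcal P$ has the form (3) in these bases.*

*Proof.* Take real parts in (2). In both cases, $\operatorname{Re}(a^{(\lambda)}_{jl}\pi^{(\lambda)}_{jl})=\operatorname{Re}a^{(\lambda)}_{jl}\cdot\operatorname{Re}\pi^{(\lambda)}_{jl}$. The entrywise real part of a Hermitian positive semi-definite matrix is symmetric positive semi-definite, with the same trace. ∎

In general, no such bases exist.

**Proposition 9.** *Let $G=\mathrm{SU}(3)$ and $H=\{e\}$. For every fixed choice of bases, some real-valued $k\in\mathcal P$ is not of the form (3).*

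*Proof.* Realize the defining representation $g\mapsto g$ and its conjugate $g\mapsto\overline g$ on $\mathbb C^3$. They are inequivalent, since the central element $e^{2\pi i/3}I$ acts by different scalars. Let $(e_j)$ and $(e_j')$ be their chosen bases, and let $R$ and $R'$ be the real spans of $(e_j)$ and $(\overline{e_j'})$. The complex multiples of vectors in $R\cup R'$ form a set of real dimension four in $\mathbb C^3$. Choose $w$ outside this set, and let
$$k(g_1,g_2)=\operatorname{Re}\langle g_2^{-1}g_1w,w\rangle .$$

Suppose (3) holds, and split each $\mathbf A^{(\lambda)}$ into real positive semi-definite matrices of rank one. The two representations above then contribute to $k(g,e)$ a finite sum $\sum_i\operatorname{Re}\langle gz_i,z_i\rangle$ with $z_i\in R\cup R'$.

We use the Schur orthogonality relations (Folland, 1995, Chapter 5): the matrix coefficients of pairwise inequivalent irreducible unitary representations, taken in orthonormal bases, are nonzero and mutually orthogonal in $L^2(G)$. Comparing the coefficients of the defining representation on both sides of (3) gives
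$$ww^*=\sum_iz_iz_i^* .$$
Testing on vectors orthogonal to $w$ shows that each $z_i$ is a multiple of $w$. Some $z_i$ is nonzero, which contradicts the choice of $w$. ∎

Theorem 2 of Azangulov et al. (2024) must therefore be read with bases adapted to the kernel, as in (3), or with Hermitian coefficients, as in (2). Their argument for real coefficients treats $g\mapsto\pi^{(\lambda)}(g)^*$ as a representation, but this map reverses the order of products.

## Appendix B. Proofs

**Proof of Lemma 3.** We have
$$\langle K\phi,\phi\rangle=\iint\phi(x)\overline{\phi(y)}\,k(x,y)\,\mathrm d\mu(x)\,\mathrm d\mu(y).$$
Suppose $k$ is positive semi-definite, and let $\varepsilon>0$. By uniform continuity, there is a finite Borel partition $(B_i)$ of $X$, with points $x_i\in B_i$, such that $|k-k(x_i,x_j)|\le\varepsilon$ on $B_i\times B_j$. Put $c_i=\int_{B_i}\phi\,\mathrm d\mu$. The integral is within $\varepsilon\|\phi\|^2$ of $\sum_{i,j} c_i\overline{c_j}k(x_i,x_j)\ge0$. Hence $K\ge0$.

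Conversely, given points $x_i$ and scalars $c_i$, take $\phi=\sum_ic_i\mathbf 1_{U_i}/\mu(U_i)$ for open neighborhoods $U_i$ of $x_i$. As these shrink, $\langle K\phi,\phi\rangle$ tends to $\sum_{i,j} c_i\overline{c_j}k(x_i,x_j)$. So $K\ge0$ implies that $k$ is positive semi-definite.

If $K=0$, then both $k$ and $-k$ are positive semi-definite, so $k=0$. ∎

**Proof of Theorem 2.** If $w\in V_\lambda^H$ has coordinate vector $\mathbf c$, then
$$k_{\lambda,w}(g_1H,g_2H)=\sum_{j,l}c_j\overline{c_l}\,\pi^{(\lambda)}_{jl}(g_2^{-1}g_1).\tag{6}$$

(a) Let $k\in\mathcal P$, and let $\mathbf c_i$ be the coordinate vectors of the $w_i$ in (5). Collecting terms gives (2), with
$$\mathbf A^{(\lambda)}=\sum_{i:\,\lambda_i=\lambda}\mathbf c_i\mathbf c_i^*,\qquad\sum_\lambda\operatorname{tr}\mathbf A^{(\lambda)}=v(k).$$

Conversely, a positive semi-definite matrix is a finite sum of matrices $\mathbf c\mathbf c^*$. By (6), the term of (2) belonging to $\lambda$ lies in $\mathcal P$. By (4), it is bounded by its variance $\operatorname{tr}\mathbf A^{(\lambda)}$. The series therefore converges absolutely and uniformly to a member of $\mathcal P$.

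(b) Let $k\in\mathcal P$ be real-valued. The matrix $\mathbf A^{(\lambda)}$ constructed above represents the positive operator $\sum_{i:\,\lambda_i=\lambda}\langle\cdot,w_i\rangle w_i$ on the finite-dimensional space $V_\lambda^H$. Choose an orthonormal eigenbasis of this operator. Then $\mathbf A^{(\lambda)}$ is diagonal with nonnegative entries, and taking real parts in (2) gives (3).

Conversely, (3) is term by term the real part of a series (2). Its terms and its sum thus lie in $\mathcal P$, and it converges absolutely and uniformly. ∎

**Proof of Theorem 1.** Let $k$ be invariant under left and right translations, and apply Proposition 7 with $H=\{e\}$. Since $k(g_1,g_2)=k(g_1u,g_2u)$ for all $u\in G$, we may average (5) over $u$, term by term. This gives
$$k(g_1,g_2)=\sum_i\operatorname{tr}\big(\pi^{(\lambda_i)}(g_2^{-1}g_1)\,S_i\big),\qquad S_i=\int_G\big\langle\,\cdot\,,\pi^{(\lambda_i)}(u)w_i\big\rangle\,\pi^{(\lambda_i)}(u)w_i\,\mathrm d\mu_G(u).$$
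By invariance of $\mu_G$, the operator $S_i$ commutes with $\pi^{(\lambda_i)}$. Its eigenspaces are therefore invariant, so by irreducibility it is scalar. Its trace is $\|w_i\|^2$, hence $S_i=d_{\lambda_i}^{-1}\|w_i\|^2I$. Collecting terms and taking real parts gives (1), with
$$a^{(\lambda)}=\frac1{d_\lambda}\sum_{i:\,\lambda_i=\lambda}\|w_i\|^2\ge0,\qquad\sum_\lambda d_\lambda a^{(\lambda)}=v(k).$$

Conversely, (1) is the case $H=\{e\}$, $\mathbf A^{(\lambda)}=a^{(\lambda)}\mathbf I$ of (3). This gives convergence, positive semi-definiteness and left invariance. Right invariance holds because $\chi^{(\lambda)}(u^{-1}gu)=\chi^{(\lambda)}(g)$. ∎
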